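\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Role of Width and Initialization\\ in the Unit-Wise Capacity of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neyshabur, Li, Bhojanapalli, LeCun and Srebro measure the capacity of a two layer ReLU network by how far each hidden unit moves from its random initialization and by the size of its outgoing weight. They observe that this measure falls as trained networks get wider. We ask how small it can be made on a given training set. For Gaussian initialization we determine, up to absolute constants and on every sample, the expected Rademacher complexity of every class defined by constraints on these two quantities. We then show that the best such class that fits $m$ examples has the same complexity, up to absolute constants, at all widths beyond $O(m)$. The common value is given by a norm that can be \emph{exponentially} smaller than the path norm, the norm of any dot product kernel, and any combination of the two. Finally, we find how fast a finer version of the measure, which also uses the activations at initialization, can keep falling with the width.
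\end{abstract}

\section{Introduction}

Wider networks often generalize better, even after they have become wide enough to fit the training set. A possible explanation is that extra units let the network fit the data with smaller complexity. For norms measured from the origin, this explanation has a known limit. On $m$ examples the smallest path norm of a two layer network is already attained with $m+1$ units \cite{rosset,bach}, so further units cannot lower it.

Neyshabur, Li, Bhojanapalli, LeCun and Srebro \cite{nlbls} proposed to measure complexity from the random initialization, one hidden unit at a time. They call the distance that a unit travels its \emph{capacity} and the size of its outgoing weight its \emph{impact}. Their generalization bounds in these quantities decrease with the width in experiments. They also suggest why this should continue: a wider random layer offers more features, so training can select good units instead of building them. The argument behind the limit $m+1$ does not apply here, because every new unit brings a new reference point.

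Later work has sharpened the bound for a network with given norms \cite{dg,ms,lx}. We are not aware of work on the opposite question. \emph{Given a training set and a width, what is the smallest unit-wise capacity with which the data can be fit?} Does it keep falling with the width? If it levels off, is the limit one of the two familiar infinite width norms, the path norm \cite{nts,bach} or a kernel norm \cite{bach,jgh}?

We answer these questions for Gaussian initialization. The main observation is that selecting a unit is never much cheaper than moving one. Consider the initial weights from which a unit cannot cheaply become much more useful than a typical unit. They form a set of Gaussian measure at least one half. By the isoperimetric inequality, even the luckiest of $h$ units lies within $O(\sqrt{\log h})$ of this set, in any dimension. A typical unit can therefore make up for the luck by moving that far. The freedom to select the lucky unit increases the Rademacher complexity by the same amount.

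\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item We give a formula, tight up to absolute constants on every sample, for the expected Rademacher complexity of any class defined by unit capacities and impacts (Theorem~\ref{thm:rad}).
\item We show that the best class that fits the data is governed by a number $\Gamma$ that does not involve the width. No width does better than $\Gamma$, and $O(m)$ units achieve it, up to absolute constants (Theorem~\ref{thm:flat}). The smallest value of the Frobenius norm measure of \cite{nlbls} levels off at the same order (Corollary~\ref{cor:frob}).
\item We show that the initialization does help, by a large amount. The number $\Gamma$ can be smaller than path and kernel norms, even used together, by a super-polynomial factor in classification and an exponential factor in regression (Theorem~\ref{thm:sep}).
\item For the finest measure in \cite{nlbls}, we show that the fastest possible decrease is $1/\sqrt{\log h}$ on inputs of high stable rank and essentially $1/h$ in general. Anything beyond the factor $\sqrt{\log h}$ can also be had with $O(m)$ units by partly whitening the inputs (Theorems~\ref{thm:fine} and~\ref{thm:tight}).
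\end{itemize}

\subsection{Preliminaries}

We study networks $f_{V,U}(x)=\sum_{j=1}^h v_j[\ip{u_j}{x}]_+$ with one output and inputs in $\R^d$. The rows $u_j^0$ of the initialization $U^0$ are independent $N(0,I_d)$ vectors. Any other variance reduces to this one by rescaling the two layers. Throughout, $g\sim N(0,I_d)$, the variables $\zeta,\zeta_1,\zeta_2,\dots$ are independent $N(0,1)$, and $c,C>0$ are absolute constants.

The training inputs $\cS=\{x_i\}_{i=1}^m$ are the columns of a nonzero matrix $X$, and are fixed before $U^0$ is drawn. With $\xi$ uniform in $\{\pm1\}^m$, the Rademacher complexity of a class $\cF$ is
\[
\cR_\cS(\cF)=\frac1m\,\E_\xi\sup_{f\in\cF}\sum_{i=1}^m\xi_if(x_i).
\]
We say that $f$ \emph{fits} the data if $(f(x_i))_{i\le m}$ lies in a given closed convex set $\cK\subset\R^m$. The main example is the \emph{margin criterion}, $y_if(x_i)\ge1$ for all $i$. Others are a bound on the hinge or cross-entropy loss, and regression to a given tolerance. We assume that $0\notin\cK$ and that some network fits.

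\section{The Smallest Capacity That Fits a Training Set}

\subsection{Unit-Wise Classes}

Let $\cT$ be any nonempty closed set of pairs $(\alpha,\beta)\in\R_+^h\times\R_+^h$, chosen before $U^0$ is drawn. It defines the class
\[
\cF_\cT=\bigl\{f_{V,U}\ :\ \text{for some }(\alpha,\beta)\in\cT,\ |v_j|\le\alpha_j\text{ and }\norm{u_j-u_j^0}\le\beta_j\text{ for all }j\bigr\}.
\]
A single pair gives the class of \cite[Theorem 1]{nlbls}. A sublevel set of a complexity measure gives the class that a bound in that measure has to control. Define
\[
W(\cT)=\E\sup_{(\alpha,\beta)\in\cT}\ \sum_{j=1}^h\alpha_j\bigl(1+\beta_j+|\zeta_j|\bigr).
\]
The term $\beta_j$ is the price of moving a unit, and the term $|\zeta_j|$ is the price of selecting it.

\begin{theorem}\label{thm:rad}
For every sample $\cS$, every width $h$ and every $\cT$,
\[
\frac18\cdot\frac{W(\cT)\norm{X}_F}{m}\ \le\ \E_{U^0}\cR_\cS(\cF_\cT)\ \le\ 6\cdot\frac{W(\cT)\norm X_F}{m}.
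\]
\end{theorem}

All proofs are in Appendix~\ref{app}. As an example, take $\cT=\{\norm\alpha(\norm\beta+\sqrt h)\le r\}$. This corresponds to the Frobenius norm measure of \cite[Theorem 2]{nlbls}, with $\norm{U^0X}_F/\norm X_F$ replaced by its root mean square $\sqrt h$. Cauchy--Schwarz gives $W(\cT)\le2r$, with no additive or logarithmic term in $h$. In contrast, $\cT=\{\sum_j\alpha_j(1+\beta_j)\le r\}$ allows all the weight to sit on one selected unit, and $W(\cT)$ is of order $r\sqrt{\log 2h}$.

\subsection{The Best Class at Each Width}

We now optimize over the class. Let
\[
\cC_h=\inf\Bigl\{\E_{U^0}\cR_\cS(\cF_\cT)\ :\ \cF_\cT\text{ contains a network that fits, with probability at least }\tfrac12\Bigr\}.
\]
Here $\cT$ may depend on the inputs and on the labels. A lower bound on $\cC_h$ thus applies to every way of combining capacities and impacts into a measure.

The answer is expressed through infinite networks in which every unit has the same budget. Write $\psi(u)=([\ip u{x_i}]_+)_{i\le m}\in\R^m$ and define
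\begin{equation}\label{eq:gamma}
\cB=\Bigl\{\E\bigl[a\,\psi(g+w)\bigr]\ :\ |a|(1+\norm w)\le1\text{ almost surely}\Bigr\},\qquad
\Gamma=\inf\{r>0: r\cB\cap\cK\ne\emptyset\}.
\end{equation}
The pair $(a,w)\in\R\times\R^d$ ranges over random variables with any joint distribution with $g$.

\begin{theorem}\label{thm:flat}
For every training set,
\[
\cC_h\ge\frac1{32}\cdot\frac{\Gamma\norm X_F}{m}\quad\text{for all }h,
\qquad\qquad
\cC_h\le156\cdot\frac{\Gamma\norm X_F}{m}\quad\text{for all }h\ge200m.
\]
More precisely, for $h\ge200m$, with probability at least $0.9$ there is a network that fits and satisfies
\begin{equation}\label{eq:best}
h\sum_{j=1}^h v_j^2\bigl(1+\norm{u_j-u_j^0}\bigr)^2\le(13\Gamma)^2 .
\end{equation}
For the margin criterion and inputs of norm at most $1$, the condition $h\ge200m$ can be replaced by $h\ge C\Gamma^2\ln(2m)$.
\end{theorem}

So all the units after the first $200m$, even exponentially many, improve the best bound by at most an absolute constant. The single measure on the left of \eqref{eq:best} is optimal for all training sets at once. The order of the threshold is also optimal, since $m$ points on a line with alternating labels cannot be fit with fewer than $m-2$ units.

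The same number describes the Frobenius norm measure of \cite{nlbls}.

\begin{corollary}\label{cor:frob}
For the margin criterion, let $F_h$ be the infimum of $\norm V_F\bigl(\norm{U-U^0}_F+\norm{U^0X}_F/\norm X_F\bigr)$ over networks of width $h$ that fit. Then almost surely
\[
\Gamma/4\le\liminf_{h\to\infty}F_h\le\limsup_{h\to\infty}F_h\le2\Gamma .
\]
\end{corollary}

Theorem~\ref{thm:flat} depends on more than the covariance of the initialization. If the rows are uniform in $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$, there is a sample of two points on which $\cC_h$ drops by a factor $c\sqrt d$ between $h<d/2$ and $h\ge3d$ (Appendix~\ref{app:sparse}). With such a sparse initialization, selecting is much cheaper than moving.

\subsection{Comparison with Existing Results}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Constraint & Initialization & Remarks\\
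\hline
\cite[Theorem 2]{nlbls} & Frobenius norms & any & additive term $\sqrt{h/m}$\\
\cite[Theorem 3]{nlbls} & one pair $(\alpha,\beta)$ & zero & lower bound on a constructed sample\\
Daniely and Granot \cite{dg} & Frobenius norms & any & logarithmic factors\\
Magen and Shamir \cite{ms} & Frobenius norms & any & smooth activations only\\
Theorem~\ref{thm:rad} & any set $\cT$ & Gaussian & two-sided on every sample\\
\hline
\end{tabular}
\caption{Capacity estimates for two layer networks measured from the initialization.}
\label{tab}
\end{table}

Table~\ref{tab} lists earlier estimates. Most recently, Lei and Xie \cite{lx} replaced the product of Frobenius norms by a path norm measured from the initialization. Each of these works treats a particular norm constraint, and their upper bounds allow an arbitrary reference matrix. Theorem~\ref{thm:rad} needs a Gaussian one. In return it covers all constraints on capacities and impacts, with a matching lower bound on the actual sample. We need both features in order to optimize over the class.

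The closest results to Theorem~\ref{thm:flat} concern its two extremes. When $U^0=0$, the units are interchangeable and Carath\'eodory's theorem gives the threshold $m+1$ \cite{rosset,bach}. When the units are frozen, Celentano, Misiakiewicz and Montanari \cite{cmm} show, under assumptions on the features, that minimum $\ell_p$ norm interpolants with $p>1$ approach their limit at polynomial width. Our units both start at random and move. The problem at finite width is then not convex, because each initial point can be used only once. Theorem~\ref{thm:flat} makes no assumption on the data.

\section{Lower Bound for Path and Kernel Norms}

Up to an absolute constant, $\Gamma$ is at most the path norm $\sum_j|v_j|\norm{u_j}$ of any network that fits. It is also at most the norm of any function that fits in the space of the kernel $\E[\ip gx]_+[\ip g{x'}]_+$. Both facts follow from Lemma~\ref{lem:dual}, and correspond to $\norm w\to\infty$ and to $w=0$ in \eqref{eq:gamma}. One might guess that $\Gamma$ just splits the target between these two norms. This is far from true.

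Call $\kappa(\ip x{x'})$ a \emph{dot product kernel} if $\kappa(s)=\sum_{l\ge0}c_ls^l$ with $c_l\ge0$ and $\sum_l c_l\le1$. On the unit sphere this includes the normalized tangent kernels of fully connected ReLU networks of every depth. Let $\Pi$ be the infimum of $\sum_j|v_j|\norm{u_j}+\norm{f_2}_\kappa$ over all dot product kernels $\kappa$ and all functions
\[
f(x)=b_0+\sum_jv_j[\ip{u_j}x+b_j]_++f_2(x)
\]
that fit the data. The width is unlimited and the biases are free of charge.

\begin{theorem}\label{thm:sep}
For every sufficiently large $n$ there are training sets of unit vectors with the following properties.
\begin{itemize}
\item[(a)] For the margin criterion, $\Gamma\le9^n$ and $\Pi\ge2^{n^2}$. Here $d,m\le2^{Cn^2}$.
\item[(b)] For regression with targets in $[0,1]$ and tolerance $1/(100n^2)$ at each point, $\Gamma\le C\sqrt n$ and $\Pi\ge2^n$. Here $d,m\le2^{Cn}$.
\end{itemize}
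\end{theorem}

The target in (b) is the distance from $x$ to a subspace of dimension $k=2n+5$, and the label in (a) is a function of this distance. A wide random layer computes $\norm x$ at constant cost in any dimension. If every unit moves by about $\sqrt k$ to erase its component in the subspace, the layer computes the distance instead. A network of small path norm can barely detect the part of $x$ outside the subspace. It has to infer the distance from the part inside, and it can do so only through very smooth functions. Dot product kernels have the same limitation.

\paragraph{Comparison with existing results.}
Bach \cite{bach} compares the path norm with the random feature kernel norm. Woodworth et al.\ \cite{woodworth} show in simple models that the scale of the initialization interpolates between a kernel norm and an $\ell_1$ type norm. Theorem~\ref{thm:sep} shows that for ReLU networks, capacity measured from a random initialization can be exponentially smaller than at both ends. The lower bound uses symmetrization followed by polynomial approximation, a method that goes back to Minsky and Papert \cite{mp}. The difficulty of radial functions for two layer networks is the basis of the depth separation of Eldan and Shamir \cite{es}.

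\section{A Finer Measure at Very Large Widths}

The sharpest quantity in \cite{nlbls} also uses the activations at initialization. Their Theorem 1 is a bound of order $\mu\norm X_F/m$, where
\[
\mu=\sum_{j=1}^h|v_j|\bigl(\norm{u_j-u_j^0}+\rho_j\bigr),\qquad \rho_j^2=\ip{u_j^0}{\Sigma u_j^0},\qquad\Sigma=\frac{XX^\top}{\norm X_F^2}.
\]
Since $\E\rho_j^2=1$, the network in \eqref{eq:best} typically has $\mu\le C\Gamma$. Unlike $\cC_h$, the least value of $\mu$ can go on falling, for two reasons. It does not charge for selection, and it gives a discount to units with small $\rho_j$. The next theorem bounds both effects.

\begin{theorem}\label{thm:fine}
Let $\ell=\ln(10h)$. Each of the following holds with probability at least $0.9$, simultaneously for all networks of width $h$ that fit.
\begin{itemize}
\item[(a)] If $\norm X_F^2\ge10\ell\norm X_2^2$, then $\mu\ge\Gamma/(9\sqrt\ell)$.
\item[(b)] For every sample, $\mu\ge\Gamma/(170h\sqrt\ell)$.
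\item[(c)] Let $\tau>0$ solve $\ln\det(I+\Sigma/\tau)=4\ell$. Let $\tilde X=(I+\Sigma/\tau)^{-1/2}X$, and let $\tilde\Gamma$ be given by \eqref{eq:gamma} for these inputs and the same $\cK$. Then $\mu\norm X_F\ge\tilde\Gamma\norm{\tilde X}_F/(13\sqrt\ell)$.
\end{itemize}
\end{theorem}

The linear map in (c) does not use the labels, and it shrinks at most $6\ell$ principal directions by more than a factor $\sqrt2$. By Theorem~\ref{thm:flat}, a network with $200m$ units on the transformed inputs does as well as width $h$ on the original inputs, up to a factor $O(\sqrt{\ell})$.

Part (a) is sharp, and part (b) is sharp up to the factor $\sqrt\ell$.

\begin{theorem}\label{thm:tight}
Consider the margin criterion.
\begin{itemize}
\item[(a)] Let the inputs be orthonormal, $m\ge C$ and $m^4\le h\le e^{m/20}$. For at least half of all labelings, with probability at least $0.9$ some network that fits has $\mu\le C\Gamma/\sqrt{\ln h}$.
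\item[(b)] Let the inputs be $x_\pm=(\sqrt{1-\epsilon^2},\pm\epsilon)$ with labels $\pm1$, and let $C\le h\le1/\epsilon$. With probability at least $0.9$ some network that fits has $\mu\le C\Gamma/h$.
\end{itemize}
\end{theorem}

The decrease in (a) occurs for random labels, so it need not reflect better generalization.

\section{Discussion}

The two ingredients of unit-wise capacity play different roles. Measuring from a Gaussian initialization gives a norm that can be exponentially smaller than path and kernel norms. Width is needed to realize this norm, but $O(m)$ units are enough, and selecting among further random features does not improve the Rademacher complexity by more than a constant. The experiments of \cite{nlbls} use fewer hidden units than training examples, so the decrease observed there is consistent with our results.

Our results concern which networks exist, and not which ones gradient descent finds. They are for one output and convex fitting criteria. As in \cite{nlbls}, the lower bounds are on the Rademacher complexity of the networks before a loss is applied. It would be interesting to know whether training attains the capacity in Theorem~\ref{thm:sep}, and whether the gap for classification can be exponential as well.

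\begin{thebibliography}{99}\small
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem{cmm} M.~Celentano, T.~Misiakiewicz and A.~Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.
\bibitem{dg} A.~Daniely and E.~Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024.
\bibitem{es} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{gluskin} E.~D.~Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math.\ USSR Sbornik}, 1989.
\bibitem{jgh} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
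\bibitem{lx} Y.~Lei and Y.~Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.
\bibitem{lewis} D.~R.~Lewis. Ellipsoids defined by Banach ideal norms. \emph{Mathematika}, 1979.
\bibitem{mstx} V.~Madan, M.~Singh, U.~Tantipongpipat and W.~Xie. Combinatorial algorithms for optimal design. \emph{COLT}, 2019.
\bibitem{ms} R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. \emph{NeurIPS}, 2023.
\bibitem{mp} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{nlbls} B.~Neyshabur, Z.~Li, S.~Bhojanapalli, Y.~LeCun and N.~Srebro. Towards understanding the role of over-parametrization in generalization of neural networks. arXiv:1805.12076, 2018.
\bibitem{nts} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
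\bibitem{rosset} S.~Rosset, G.~Swirszcz, N.~Srebro and J.~Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. \emph{COLT}, 2007.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{woodworth} B.~Woodworth, S.~Gunasekar, J.~D.~Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry and N.~Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Besides elementary tail bounds, we use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Gaussian isoperimetry}, due to Borell and to Sudakov and Tsirelson \cite[Section 1.1]{lt}. If $A\subset\R^d$ is closed and $\PP(g\in A)\ge1/2$, then $\PP(\mathrm{dist}(g,A)>t)\le\PP(\zeta>t)$ for all $t\ge0$.
\item[(F2)] \emph{Contraction} \cite[Theorem 4.12]{lt}. For bounded $A\subset\R^d$, $\E_\xi\sup_{u\in A}|\ip\xi{\psi(u)}|\le2\,\E_\xi\sup_{u\in A}|\ip u{X\xi}|$.
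\item[(F3)] \emph{Uniform convergence for halfspaces} \cite[Section 8.3]{vershynin}. For every distribution on $\R^d$ and every $\omega\in(0,1)$, there are at most $Cd/\omega^2$ points of its support whose empirical measure is within $\omega$ of it on every halfspace.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:rad}}

For a seminorm $N$ on $\R^m$, let
\[
\Phi_N(g)=\sup_{u\in\R^d}\frac{N(\psi(u))}{1+\norm{u-g}} .
\]
This is the best value per unit of cost that a unit started at $g$ can reach. We write $\Phi_\lambda$ when $N=|\ip\lambda\cdot|$. The supremum is finite, and $\Phi_N(g')\le(1+\norm{g-g'})\Phi_N(g)$ by the triangle inequality, so $\Phi_N$ is continuous. The first lemma compares selecting with moving.

\begin{lemma}\label{lem:iso}
Let $D$ be a median of $\Phi_N(g)$. There is a continuous function $\delta\ge0$ on $\R^d$ such that $\delta(g)$ is stochastically dominated by $[\zeta]_+$ and
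\begin{equation}\label{eq:iso}
N(\psi(u))\le D\bigl(1+\norm{u-u^0}+\delta(u^0)\bigr)\qquad\text{for all }u,u^0\in\R^d.
\end{equation}
Moreover, $D/2\le\E\Phi_N(g)\le(\E\Phi_N(g)^2)^{1/2}\le2D$.
\end{lemma}

\begin{proof}
The set $A=\{\Phi_N\le D\}$ is closed and has Gaussian measure at least $1/2$. Let $\delta=\mathrm{dist}(\cdot,A)$, so that the domination is (F1). If $p\in A$ is nearest to $u^0$, then $N(\psi(u))\le D(1+\norm{u-p})$, which gives \eqref{eq:iso}. It follows that $\Phi_N\le D(1+\delta)$, and $\E(1+[\zeta]_+)^2\le4$. Finally, $\E\Phi_N\ge D/2$ because $\PP(\Phi_N\ge D)\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:unit}
$\E_\xi\E_g\Phi_\xi(g)\le3\norm X_F$.
\end{lemma}

\begin{proof}
By homogeneity, $\psi(g+w)/(1+\norm w)=\psi(u)$ for $u=(g+w)/(1+\norm w)$. This point lies in the convex hull of $g$ and the unit ball. By (F2),
\[
\E_\xi\Phi_\xi(g)\le2\,\E_\xi\max\{|\ip g{X\xi}|,\norm{X\xi}\}.
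\]
The expectation of the right side over $g$ is $2\,\E\max\{|\zeta|,1\}\cdot\E\norm{X\xi}\le2\sqrt2\norm X_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Fix $\xi$, and let $Z(u^0,b)=\sup_{\norm{u-u^0}\le b}|\ip\xi{\psi(u)}|$. Then
\[
\sup_{f\in\cF_\cT}\sum_i\xi_if(x_i)=\sup_{(\alpha,\beta)\in\cT}\sum_j\alpha_jZ(u_j^0,\beta_j)=:Y.
\]
Lemma~\ref{lem:iso} for $\Phi_\xi$ gives $Z(u_j^0,\beta_j)\le2\,\E_g\Phi_\xi(g)\cdot(1+\beta_j+\delta(u_j^0))$. The variables $\delta(u_j^0)$ are independent and dominated by $|\zeta_j|$. Hence $\E_{U^0}Y\le2\,\E_g\Phi_\xi(g)\cdot W(\cT)$, and Lemma~\ref{lem:unit} gives the upper bound.

For the lower bound, the identity $[s]_+-[-s]_+=s$ gives $\ip\xi{\psi(u)-\psi(-u)}=\ip u{X\xi}$. Therefore
\[
Z(u^0,b)+Z(-u^0,b)\ge|\ip{u^0}{X\xi}|+b\norm{X\xi}.
\]
Multiplying the rows of $U^0$ by independent random signs does not change its distribution. Moving the expectation over these signs inside the supremum, we get
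\begin{equation}\label{eq:sym}
\E_{U^0}Y\ge\frac12\,\E_{U^0}\sup_{\cT}\sum_j\alpha_j\bigl(|\ip{u_j^0}{X\xi}|+\beta_j\norm{X\xi}\bigr).
\end{equation}
The right side equals $\frac12\norm{X\xi}W_0$, where $W_0=\E\sup_\cT\sum_j\alpha_j(\beta_j+|\zeta_j|)$. Since $W_0\ge\sqrt{2/\pi}\sup_\cT\norm\alpha_1$, we have $W(\cT)\le(1+\sqrt{\pi/2})W_0$. Also $\E\norm{X\xi}^2=\norm X_F^2$ and $\E\norm{X\xi}^4\le3\norm X_F^4$, so H\"older's inequality gives $\E\norm{X\xi}\ge\norm X_F/\sqrt3$. The claim follows because $2\sqrt3(1+\sqrt{\pi/2})<8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat} and Corollary~\ref{cor:frob}}

Let $\cE\subset\R^m$ be the span of the vectors $\psi(u)$. It is the set of output vectors of networks. The set $\cB\subset\cE$ is bounded and symmetric. It is convex, because two joint distributions of $(g,a,w)$ can be mixed. Its support function is
\begin{equation}\label{eq:support}
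\sup_{z\in\cB}\ip\lambda z=\E\Phi_\lambda(g).
\end{equation}
Indeed, $a\ip\lambda{\psi(g+w)}\le\Phi_\lambda(g)$ for every admissible $(a,w)$. Conversely, let $w$ be the first point of a fixed dense sequence at which the supremum defining $\Phi_\lambda(g)$ is nearly attained, and take $a=\pm1/(1+\norm w)$ with the appropriate sign.

For $\lambda\in\cE\setminus\{0\}$, the function $\Phi_\lambda$ is positive everywhere. So $\cB$ is a neighborhood of $0$ in $\cE$, and our assumptions on $\cK$ give $0<\Gamma<\infty$.

\begin{lemma}\label{lem:dual}
There are $\lambda\in\R^m$ and a continuous function $\delta\ge0$, depending only on $\cS$ and $\cK$, such that $\delta(g)$ is stochastically dominated by $[\zeta]_+$ and
\[
\ip\lambda z\ge\Gamma\quad\text{for all }z\in\cK\cap\cE,\qquad
|\ip\lambda{\psi(u)}|\le2\bigl(1+\norm{u-u^0}+\delta(u^0)\bigr)\quad\text{for all }u,u^0.
\]
In particular, for every value of $U^0$, every network that fits satisfies
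\begin{equation}\label{eq:star}
\Gamma\le2\sum_{j=1}^h|v_j|\bigl(1+\norm{u_j-u_j^0}+\delta(u_j^0)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The convex sets $\bigcup_{0<r<\Gamma}r\cB$ and $\cK\cap\cE$ are nonempty and disjoint. Separate them within $\cE$ by some $\lambda\ne0$, normalized so that $\E\Phi_\lambda(g)=1$. The first inequality follows from \eqref{eq:support}. The second is Lemma~\ref{lem:iso}, in which $D\le2$. Taking $z=\sum_jv_j\psi(u_j)$ gives \eqref{eq:star}.
\end{proof}

The next lemma reproduces the outputs of an infinite network exactly with $O(m)$ units. It combines Lewis's choice of coordinates \cite{lewis} with greedy rank one updates of the kind used in optimal design \cite{mstx}. Lemma~\ref{lem:iso} ensures that half of all fresh units are good enough for the next step.

\begin{lemma}\label{lem:exact}
Let $z\in r\cB$ be nonzero and $h\ge200m$. With probability at least $0.9$ there is a network with output vector $z$ and $h\sum_jv_j^2(1+\norm{u_j-u_j^0})^2\le144r^2$.
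\end{lemma}

\begin{proof}
Let $n=\dim\cE\le m$ and $\phi(g,u)=\psi(u)/(1+\norm{u-g})$.

\emph{Coordinates.} For positive semidefinite $B$ on $\cE$, put $q(B)=\E\sup_u\ip{\phi(g,u)}{B\phi(g,u)}$. The function $q$ is continuous, positively homogeneous and subadditive, and it is positive for $B\neq0$. So it attains its minimum on $\{\det B=1\}$. After a linear change of coordinates in $\cE$, we may assume that the minimizer is $I$ and that $q(I)=n$. Then for $s>0$,
\[
n+s\,q(B)\ge q(I+sB)\ge n\det(I+sB)^{1/n}=n+s\tr B+O(s^2).
\]
Thus $q(B)\ge\tr B$. Lemma~\ref{lem:iso} now gives two statements, each of which holds with probability at least $1/2$ over $g$.
\begin{itemize}
\item[(i)] For a given $B\ne0$, some $u$ satisfies $\ip{\phi(g,u)}{B\phi(g,u)}\ge\tr B/5$. This is because the median $D$ for the seminorm $\ip\cdot{B\,\cdot}^{1/2}$ satisfies $4D^2\ge q(B)$.
\item[(ii)] For a given $\lambda$ with $\ip\lambda z>0$, some $u$ satisfies $|\ip\lambda{\phi(g,u)}|\ge\ip\lambda z/(3r)$. This is because the median $D$ of $\Phi_\lambda$ satisfies $\ip\lambda z\le r\,\E\Phi_\lambda(g)\le2rD$.
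\end{itemize}
In both statements $u$ can be taken from a fixed dense sequence.

\emph{Construction.} Reveal $u_1^0,\dots,u_h^0$ one at a time. If a suitable $u$ exists for $g=u_j^0$, as specified below, we accept unit $j$, move it to the first such point $u_j$, and set $\phi_j=\phi(u_j^0,u_j)$. Otherwise we set $v_j=0$. Let $A$ be the sum of $\phi_j\phi_j^\top$ over the units accepted so far.

While $A$ is singular, use (i) with $B$ the orthogonal projection onto $\ker A$. After $n$ acceptances,
\[
\det A\ge n!/5^n\ge(n/14)^n .
\]
From then on, use (ii) with $\lambda=A^{-1}z$, and write $H=\ip z{A^{-1}z}>0$. An acceptance never decreases $\det A$ or $1/H$. If $\ip{\phi_j}{A^{-1}\phi_j}>1$, it at least doubles $\det A$. Otherwise, by the Sherman--Morrison formula, it decreases $H$ by
\[
\frac{\ip\lambda{\phi_j}^2}{1+\ip{\phi_j}{A^{-1}\phi_j}}\ge\frac{H^2}{18r^2},
\]
and so increases $1/H$ by at least $1/(18r^2)$.

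\emph{Counting.} Given the past, each unit is accepted with probability at least $1/2$. So at least $h/4$ units are accepted, except with probability $e^{-h/8}$. The final matrix satisfies $\E\tr A\le hq(I)=hn$. By Markov's inequality, with probability at least $0.95$ it has $\det A\le(\tr A/n)^n\le(20h)^n$. In that case there are at most $n\log_2(280h/n)$ doublings. For $h\ge200n$ we have $n+n\log_2(280h/n)\le h/8$. Hence, with probability at least $0.9$, at least $h/8$ steps increase $1/H$ by $1/(18r^2)$ or more, and at the end $H\le144r^2/h$.

Put $c_j=\ip{\phi_j}{A^{-1}z}$ for the accepted units. Then $\sum_jc_j\phi_j=z$ and $\sum_jc_j^2=H$. The weights $v_j=c_j/(1+\norm{u_j-u_j^0})$ give the required network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Suppose that $\cF_\cT$ contains a network that fits with probability at least $1/2$. On this event, \eqref{eq:star} gives $\Gamma\le2\sup_\cT\sum_j\alpha_j(1+\beta_j+\delta(u_j^0))$. The right side is always nonnegative, and its expectation is at most $2W(\cT)$. So $W(\cT)\ge\Gamma/4$, and Theorem~\ref{thm:rad} gives the lower bound.

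For the upper bound, let $r=13\Gamma/12$ and choose $z\in r\cB\cap\cK$. Lemma~\ref{lem:exact} gives \eqref{eq:best}. Let $\cT=\{h\sum_j\alpha_j^2(1+\beta_j)^2\le(13\Gamma)^2\}$. We have $1+\beta_j+|\zeta_j|\le(1+\beta_j)(1+|\zeta_j|)$ and $\E(1+|\zeta|)^2\le4$. So Cauchy--Schwarz gives $W(\cT)\le26\Gamma$, and we apply Theorem~\ref{thm:rad}.

For the last statement we use Maurey's sampling argument. Write $z=r\,\E[a\psi(g+w)]$ as in \eqref{eq:gamma}. Independently for each $j$, draw $(a_j,w_j)$ from the conditional distribution given $g=u_j^0$. Set $u_j=u_j^0+w_j$ and $v_j=2ra_j/h$. This network satisfies \eqref{eq:best}. Each $y_if(x_i)$ has mean at least $2$, and is an average of $h$ independent terms bounded in absolute value by $2r(1+|\ip{u_j^0}{x_i}|)$. These terms are subgaussian with parameter $Cr$. All margins are therefore at least $1$, except with probability $2me^{-ch/r^2}$. This is at most $0.1$ when $h\ge C\Gamma^2\ln(2m)$.
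\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frob}]
By the strong law of large numbers, $\norm{U^0X}_F^2/(h\norm X_F^2)\to1$, and $\frac1h\sum_j\delta(u_j^0)^2$ tends to a limit that is at most $1/2$. Applying Cauchy--Schwarz to \eqref{eq:star} gives the lower bound.

For the upper bound, take $r>\Gamma$ and $z=r\,\E[a\psi(g+w)]\in\cK$, and draw $(a_j,w_j)$ as above. With probability $(1+\norm{w_j})^{-2}$, set $u_j=u_j^0+w_j$ and $v_j=ra_j(1+\norm{w_j})^2/h$. Otherwise set $u_j=u_j^0$ and $v_j=0$. Almost surely the output vector tends to $z$, and
\[
h\norm V_F^2\to r^2\,\E\bigl[a^2(1+\norm w)^2\bigr]\le r^2,\qquad
\frac{\norm{U-U^0}_F^2}{h}\to\E\frac{\norm w^2}{(1+\norm w)^2}\le1.
\]
After multiplying $V$ by $1+o(1)$ the network fits. So $\limsup F_h\le2r$, and we let $r$ decrease to $\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

Let $k=2n+5$ and write $x=(x',x'')\in\R^k\times\R^{d-k}$. For $t\in[0,1/2]$, let $\cD_t$ be the distribution of $(\sqrt{1-t}\,\theta',\sqrt t\,\theta'')$, where $\theta'$ and $\theta''$ are independent uniform unit vectors. Let $\theta$ be the first coordinate of $\theta'$. We first show that averaging over $\theta'$ produces smooth functions of $t$.

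\begin{lemma}\label{lem:smooth}
If $\chi:[-1,1]\to[-1,1]$ is measurable, then $F(t)=\E\chi(\sqrt{1-t}\,\theta)$ is in $C^n[0,1/2]$ and $|F^{(n)}|\le150^n\,n!$.
\end{lemma}

\begin{proof}
The density of $\sqrt{1-t}\,\theta$ is
\[
p_t(s)=c_k(1-t)^{-n-3/2}\,[1-t-s^2]_+^{\,n+1},\qquad c_k\le\sqrt k .
\]
By the Leibniz rule, $|\partial_t^np_t(s)|\le c_k(3n+2)^n(1-t)^{-n-1/2}$, and this derivative vanishes for $|s|>\sqrt{1-t}$. Hence
\[
|F^{(n)}|\le2\sqrt k\,(10n)^n\le2\sqrt k\,(10e)^nn!\le150^nn!.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:blind}
Let $t_0,\dots,t_n\in[0,1/2]$ be distinct, let $\sum_j|a_j|=1$, and suppose that
\begin{equation}\label{eq:divided}
\Bigl|\sum_{j=0}^na_jF(t_j)\Bigr|\le\omega\max|F^{(n)}|/n!\qquad\text{for all }F\in C^n[0,1/2].
\end{equation}
Assume that $\epsilon:=3\cdot150^n\omega\le1$, and let $d=k+\lceil16k/\omega^2\rceil$. Then there are samples $\cS_j$ from the supports of $\cD_{t_j}$, each of size at most $Cd/\omega^2$, with the following property. For every $f$ of the form allowed in the definition of $\Pi$, the averages $\bar f_j$ of $f$ over $\cS_j$ satisfy
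\[
\Bigl|\sum_{j=0}^na_j\bar f_j\Bigr|\le\sqrt\epsilon\,\Bigl(\sum_l|v_l|\norm{u_l}+\norm{f_2}_\kappa\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\nu=\sum_ja_j\cD_{t_j}$. Consider functions $\chi(\ip ux)$ with $\norm u=1$, of two types:
\begin{itemize}
\item[1.] $\chi(s)=[s+b]_+-[b]_+$, with $u$ and $b$ arbitrary;
\item[2.] $\chi=\kappa$, with $\norm{u'}^2\ge1/2$.
\end{itemize}
In both cases $\chi$ is continuous and bounded by $1$ on $[-1,1]$, with total variation at most $2$ there.

Under $\cD_t$, the variable $\ip ux$ is distributed as $\norm{u'}\sqrt{1-t}\,\theta+\eta$, where $\eta$ is independent of $\theta$ and $\E|\eta|\le(d-k)^{-1/2}\le\omega/(4\sqrt k)$. We claim that dropping $\eta$ changes the mean of $\chi(\ip ux)$ by at most $\omega$. For type 1 this holds because $\chi$ is $1$-Lipschitz. For type 2, the density of $\norm{u'}\sqrt{1-t}\,\theta$ is unimodal and at most $2\sqrt k$, so a shift by $\eta$ changes it by at most $4\sqrt k|\eta|$ in $L^1$. This proves the claim. Lemma~\ref{lem:smooth} and \eqref{eq:divided} now give $|\int\chi(\ip ux)\,d\nu(x)|\le150^n\omega+\omega$.

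By (F3), choose $\cS_j$ with empirical measure within $\omega/2$ of $\cD_{t_j}$ on all halfspaces. Let $\hat\nu$ be the combination of these empirical measures with coefficients $a_j$. Writing $\chi(s)=\chi(-1)+\int_{-1}^1\mathbf 1[s>s']\,d\chi(s')$, we obtain
\[
\Bigl|\int\chi(\ip ux)\,d\hat\nu(x)\Bigr|\le150^n\omega+2\omega\le\epsilon
\]
simultaneously for all functions of both types.

By \eqref{eq:divided}, $\sum_ja_j=0$, so constants integrate to zero. The network part of $f$ therefore contributes at most $\epsilon\sum_l|v_l|\norm{u_l}$. Every sample point is an admissible $u$ of type 2. So the reproducing property gives
\[
\Bigl|\int f_2\,d\hat\nu\Bigr|\le\norm{f_2}_\kappa\Bigl(\iint\kappa(\ip ux)\,d\hat\nu(x)\,d\hat\nu(u)\Bigr)^{1/2}\le\sqrt\epsilon\,\norm{f_2}_\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For $b\in[0,2]$, define
\[
R_b(x)=\sqrt{b^2\norm{x'}^2+\norm{x''}^2}=\sqrt{2\pi}\;\E\bigl[\ip{(bg',g'')}{x}\bigr]_+ .
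\]
On any sample, the output vector of $R_b$ lies in $\cE$. The weight vector $(bg',g'')$ is within $\norm{g'}$ of $g$. So the vector $\lambda$ of Lemma~\ref{lem:dual} has inner product at most $2\sqrt{2\pi}(2+\sqrt k)$ in absolute value with this output vector. Consequently,
\begin{equation}\label{eq:cheap}
\text{if }\textstyle\sum_ls_lR_{b_l}\text{ fits the data, then }\Gamma\le C\sqrt n\sum_l|s_l| .
\end{equation}

In both parts the training set is $\bigcup_j\cS_j$ from Lemma~\ref{lem:blind}, with weights
\[
a_j=\frac{\omega_0}{\prod_{l\ne j}(t_j-t_l)},
\]
where $\omega_0>0$ is chosen so that $\sum_j|a_j|=1$. Then $\sum_ja_jF(t_j)$ is $\omega_0$ times a divided difference of order $n$. So \eqref{eq:divided} holds for every $\omega\ge\omega_0$.

\emph{Part (a).} Let $b_j=8^{-j}$ and $t_j=b_j^2/(1+b_j^2)$ for $j=0,\dots,n$, and give the points of $\cS_j$ the label $(-1)^j$. This is also the sign of $a_j$, so every $f$ that fits has $\sum_ja_j\bar f_j\ge1$. Since $|a_n|\le1$, we have $\omega_0\le\prod_{l<n}t_l\le8^{-n(n-1)}$, and we take $\omega=8^{-n(n-1)}$. Lemma~\ref{lem:blind} gives $\Pi\ge\epsilon^{-1/2}\ge2^{n^2}$ for large $n$.

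For the upper bound, let $Q(s)=s-2\sqrt{s^2+1}+\sqrt{s^2+4}$ for $s>0$. This is a second difference of the function $b\mapsto\sqrt{s^2+b^2}$, whose second derivative lies in $[0,1/s]$. Also $\sqrt{s^2+4}\le2\sqrt{s^2+1}$. Hence $0\le Q(s)\le\min\{s,1/s\}$, while $Q(1)>0.407$. Let
\[
f=12\sum_{l=0}^n(-1)^l\,\frac{R_0-2R_{b_l}+R_{2b_l}}{b_l}.
\]
For $x\in\cS_j$ we have $\norm{x''}/\norm{x'}=b_j$ and $\norm{x'}\ge1/\sqrt2$. Therefore
\[
(-1)^jf(x)=12\norm{x'}\sum_{l=0}^n(-1)^{l-j}Q(8^{l-j})\ge\frac{12}{\sqrt2}\Bigl(0.407-\frac27\Bigr)>1 .
\]
By \eqref{eq:cheap}, $\Gamma\le C\sqrt n\,8^n\le9^n$ for large $n$.

\emph{Part (b).} The target is $R_0(x)=\norm{x''}$, so $\Gamma\le C\sqrt n$ by \eqref{eq:cheap}. Let $t_j=\frac1{300}\sin^2\frac{\pi j}{2n}$, the extremal points of the Chebyshev polynomial of degree $n$ on $[0,1/300]$. For these nodes, up to a common sign, $a_j=(-1)^j/n$ for $0<j<n$ and $a_j=(-1)^j/(2n)$ for $j\in\{0,n\}$. The Chebyshev polynomial takes alternating values $\pm1$ at the nodes and has leading coefficient $1200^n/2$. Thus $\omega_0=2\cdot1200^{-n}$, and $\omega=\omega_0$ gives $\epsilon=6\cdot8^{-n}$.

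The target equals $\sqrt{t_j}$ on $\cS_j$. With $\varphi=\pi/(2n)$, the identity
\[
2\cos(\varphi/2)\sin(j\varphi)=\sin\bigl((j+\tfrac12)\varphi\bigr)+\sin\bigl((j-\tfrac12)\varphi\bigr)
\]
makes the following sum telescope:
\[
\Bigl|\sum_ja_j\sqrt{t_j}\Bigr|=\frac1{2n\sqrt{300}}\tan\frac\pi{4n}\ge\frac{\pi}{8\sqrt{300}\,n^2}\ge\frac{2}{100n^2}.
\]
So every $f$ that fits has $|\sum_ja_j\bar f_j|\ge1/(100n^2)$. Lemma~\ref{lem:blind} gives $\Pi\ge\epsilon^{-1/2}/(100n^2)\ge2^n$ for large $n$.

In both parts, the bounds on $d$ and $m$ follow from the value of $\omega$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:fine} and~\ref{thm:tight}}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
Write $\beta_j=\norm{u_j-u_j^0}$. We have $\PP(\zeta>\sqrt{2\ell})\le e^{-\ell}/2$ and $\ell\ge\ln10$. So the function $\delta$ of Lemma~\ref{lem:dual} satisfies
\begin{equation}\label{eq:maxdelta}
1+\delta(u_j^0)\le2.1\sqrt\ell\quad\text{for all }j
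\end{equation}
with probability at least $0.95$. Also, Markov's inequality for $e^{-\rho_j^2/(2\tau)}$ gives, for all $s,\tau>0$,
\begin{equation}\label{eq:small}
\PP(\rho_j^2\le s)\le e^{s/(2\tau)}\det(I+\Sigma/\tau)^{-1/2}.
\end{equation}

(a) Take $s=1/4$ and $\tau=\norm\Sigma_2\le1/(10\ell)$. Since $\tr\Sigma=1$, we have $\ln\det(I+\Sigma/\tau)\ge(\ln2)/\tau$. So \eqref{eq:small} is at most $e^{-1/(5\tau)}\le e^{-2\ell}$, and all $\rho_j\ge1/2$ with probability at least $0.95$. Then \eqref{eq:star} and \eqref{eq:maxdelta} give $\Gamma\le8.4\sqrt\ell\,\mu$.

(b) Take $s=\tau=(40h)^{-2}$. Since $\det(I+\Sigma/\tau)\ge1/\tau$, the bound \eqref{eq:small} is at most $\sqrt e/(40h)$. So all $\rho_j\ge1/(40h)$ with probability at least $0.95$. Then \eqref{eq:star} and \eqref{eq:maxdelta} give $\Gamma\le168h\sqrt\ell\,\mu$.

(c) Take the given $\tau$ and $s=\tau\ell$. The bound \eqref{eq:small} equals $(10h)^{-3/2}$, so all $\rho_j\ge\sqrt{\tau\ell}$ with probability at least $0.95$. Let $P=(I+\Sigma/\tau)^{1/2}$. Since $4\ell\le\tr(\Sigma/\tau)=1/\tau$, we have $\tau\le1/9$ and $\norm P_2\le1.1/\sqrt\tau$. Also $(P-I)^2\preceq\Sigma/\tau$. Therefore
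\[
\norm{Pu_j-u_j^0}\le\norm P_2\,\beta_j+\norm{(P-I)u_j^0}\le(1.1\beta_j+\rho_j)/\sqrt\tau .
\]
The network with incoming weights $Pu_j$ fits the transformed sample. Applying \eqref{eq:star} and \eqref{eq:maxdelta} to that sample gives
\[
\sqrt\tau\,\tilde\Gamma\le2\sum_j|v_j|(1.1\beta_j+3.1\rho_j)\le6.2\,\mu .
\]
Finally, the inequality $s/(1+s)\le\ln(1+s)$ gives
\[
\norm{\tilde X}_F^2=\norm X_F^2\tr\bigl(\Sigma(I+\Sigma/\tau)^{-1}\bigr)\le4\tau\ell\norm X_F^2 .
\]
Together these yield $\tilde\Gamma\norm{\tilde X}_F\le12.4\sqrt\ell\,\mu\norm X_F$.
\end{proof}

Part (a) of Theorem~\ref{thm:tight} is the familiar $\sqrt{\log h}$ growth of Gaussian random polytopes \cite{gluskin}. We give a direct proof for ReLU features.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) We may take $x_i=e_i\in\R^m$. If $z\in r\cB$ fits the labels $y$, then $m\le\ip yz\le r\,\E\Phi_y(g)$ by \eqref{eq:support}. By Lemma~\ref{lem:unit} and Markov's inequality, $\Gamma\ge\sqrt m/6$ for at least half of all $y$. It remains to find, for any given $y$, a network that fits and has $\mu\le C\sqrt{m/\ln h}$.

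Let $t=\frac12\sqrt{\ln h}$. Call unit $j$ positive if $\ip{u_j^0}y/\sqrt m\in[t,t+1]$, and negative if $-u_j^0$ has this property. Each type has probability at least $ch^{-1/4}$. Since $h\ge m^4$, there are $m^2$ units of each type with probability tending to $1$ as $m\to\infty$. Give the first $m^2$ units of each type the weight $\pm2\sqrt m/(tm^2)$, according to the type. Give all other units the weight $0$, and keep $U=U^0$.

Condition on the types. The chosen units are then independent copies of $g^+$ or of $-g^+$, where $g^+$ is $g$ conditioned on being positive. We have
\[
y_i\,\E g_i^+\ge t/\sqrt m,\qquad \E(g_i^+)^2\le1+(t+1)^2/m\le2 .
\]
Since $[s]_+-[-s]_+=s$, the margin $y_if(e_i)$ has mean at least $2$. Its variance is at most $8/(t^2m)$. By Chebyshev's inequality and a union bound, the network fits except with probability $8/t^2$. Finally $\rho_j=\norm{u_j^0}/\sqrt m$, so $\E\mu\le4\sqrt{2m}/t$, and Markov's inequality completes the proof.

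(b) If $r\,\E[a\psi(g+w)]$ fits, then subtracting its two coordinates gives $2\le2\epsilon r\,\E[|a|\,|g_2+w_2|]\le4\epsilon r$. So $\Gamma\ge1/(2\epsilon)$.

With probability at least $0.9$, there are two units whose first coordinates are at most $C/h$ in absolute value and whose second coordinates lie in $[1,2]$ and in $[-2,-1]$, respectively. Set their first coordinates to zero and give them the weights $1/\epsilon$ and $-1/\epsilon$. Give all other units the weight $0$. This network fits. Each of the two units moves by at most $C/h$ and has $\rho_j\le C/h+2\epsilon$. Since $\epsilon\le1/h$, we get $\mu\le(4C+4)/(\epsilon h)\le(8C+8)\Gamma/h$.
\end{proof}

\subsection{The Example with Sparse Initialization}\label{app:sparse}

Let the rows of $U^0$ be uniform in $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$. Take the two inputs $x_\pm=(\pm1,1,\dots,1)/\sqrt d$ with labels $\pm1$, and the margin criterion.

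If $h<d/2$, then with probability more than $1/2$ no row equals $\pm\sqrt d\,e_1$. A class that fits with probability at least $1/2$ therefore fits for one such $U^0$. Then $2\le f(x_+)-f(x_-)\le2\ip\alpha\beta/\sqrt d$ for some $(\alpha,\beta)\in\cT$. Inequality \eqref{eq:sym} uses only the independence and symmetry of the rows, and it gives $\cC_h\ge c\sqrt d$.

If $h\ge3d$, both of the rows $\pm\sqrt d\,e_1$ occur with probability at least $1-2e^{-3/2}>1/2$. In that case the class given by $\cT=\{\norm\alpha_1\le2,\ \beta=0\}$ fits. All its functions are bounded by $2$ on the sample, so $\cC_h\le2$.

\end{document}
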